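# Belief functions combination with imperfect copies of the information sources: an impossibility theorem and a precision threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cautious combination rules for belief functions are meant to prevent evidence from being counted twice. This paper asks whether that protection can extend to imperfect copies of a source, whose plausibilities carry a small relative error. It proves that no rule ignoring repeated sources is stable under such errors uniformly in the frame and in the number of sources, although such rules exist for probability measures and for possibility measures. Among the rules that ignore repetitions and are robustly idempotent, the largest tolerable error on a frame with $N$ elements is $1/N$, up to a power of $\ln N$. A maximum entropy rule attains this order. A variant has all the properties of Cattaneo's plausibility rule and tolerates errors $o(1/N^2)$. By contrast, idempotent rules that return a common specialization of the sources can be upset by exponentially small errors.

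*Key words:* Dempster-Shafer theory, belief functions, cautious combination, absorption, stability, probabilistically checkable proofs

## 1. Introduction

When several sources pass on the same report, Dempster's rule [17] counts it several times. The cautious rules developed for dependent sources [3, 6, 8, 14] are therefore idempotent. Cattaneo [4] required more, namely absorption, under which a repeated source has no effect whatever other sources are present. He obtained absorbing rules by computing a bound valid under every dependence structure and approximating it by a belief function. He left open how the approximation should be chosen, and asked in particular for upper approximations.

Idempotency and absorption concern exact relations between belief functions. But a report that has been rounded or elicited again is no longer an exact copy of the original. Protection against double counting should thus mean that almost repeated sources have almost no effect. For probability measures and for possibility measures, normalized minima have this property, with bounds that depend neither on the frame nor on the number of sources.

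The present paper shows that this is impossible for belief functions, and determines how much precision is needed instead. Errors in the sources are measured as relative errors in the plausibilities, and $N$ denotes the size of the frame.

- No rule that ignores repeated sources is stable uniformly in the frame and in the number of sources. If such a rule is robustly idempotent (that is, it combines near copies of a single belief function into a nearby one, uniformly in the frame), then errors of size $(\ln N)^K/N$ can move its result by a fixed amount. Here $K$ is an absolute constant (Theorem 4).
- For rules that follow Cattaneo's bound whenever it is close to a plausibility function, a fixed number of sources and an error in only one of them suffice (Theorem 5).
- The order $1/N$ is attained by an absorbing rule that approximates the bound within a factor 4 of the best possible error (Theorem 6). Equivariance with respect to vacuous extensions can be added, with $1/N^2$ in place of $1/N$ and 6 in place of 4 (Theorem 7).
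- Idempotent rules returning a common specialization, such as those of [3, 6, 8], need exponentially high precision. So do all upper approximations of the plausibility bound that are exact on plausibility functions (Theorems 2 and 3).

The impossibility theorem assumes no associativity, no conjunctive behavior and no particular form of the rule. It also has nothing to do with normalization, since the sources used in the proof cannot conflict.

The closest stability results in the theory seem to be those of Klein [13], which concern independent sources. Destercke and Dubois [7] found obstacles of a different, algebraic kind to extending the minimum rule of possibility theory. Berriaud and Wattenhofer [2] studied robustness to approximate clones for weights on metric spaces, and constructed robust weights in Euclidean spaces. We know of no earlier lower bound on sensitivity that covers all absorbing rules. The ideas borrowed from other fields are credited in Subsection 2.3.

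Section 2 contains the definitions and the main construction, and Section 3 introduces stability and examines the existing approaches. Section 4 gives the general lower bounds, and Section 5 the new rules. All proofs are collected in Appendix A.

## 2. Some mathematical preliminaries and results

A *frame* is a finite, nonempty set $S$, and we always write $N=|S|$. A *basic belief assignment (bba)* $m$ is the distribution of a random subset $X$ of $S$. The values taken by $X$ with positive probability are the *focal sets*, and $m$ is *normal* if $\varnothing$ is not among them. The plausibility function of $m$ is $Pl(A)=P\{X\cap A\neq\varnothing\}$; it determines $m$. Subscripts and primes carry over from bba's to their plausibility functions.

A bba $m_s$ is a *specialization* of $m$ if the two random sets can be coupled so that $X_s\subseteq X$. The *vacuous* bba has the single focal set $S$, and a *simple* bba has at most one focal set other than $S$. A collection of bba's is called *conflict-free* if some point belongs to all their focal sets. The corresponding random sets then intersect under every dependence structure.

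A *refinement* $(R,r)$ of $S$ replaces each $x\in S$ by a nonempty set $r(x)$, these sets forming a partition of $R$. Applying the replacement to the focal sets of $m$ gives the *vacuous extension* $m^{\uparrow(R,r)}$. Its plausibility function is $Pl\circ\tilde r$, where $\tilde r(A)=\{x\in S:r(x)\cap A\ne\varnothing\}$.

### 2.1. Fréchet bounds and approximation methods

Let $\mathcal{MS}_0(S)$ be the set of monotonic, subadditive functions $\mu:2^S\to[0,1]$ with $\mu(\varnothing)=0$. Following [4], define

$$(Pl_1\curlywedge\cdots\curlywedge Pl_n)(A)=\min\big(Pl_1(B_1)+\cdots+Pl_n(B_n)\big),$$

where the minimum is over the partitions of $A$ into possibly empty sets $B_1,\ldots,B_n$. This function belongs to $\mathcal{MS}_0(S)$. It bounds the plausibility function of $X_1\cap\cdots\cap X_n$ from above under every joint distribution, and for $n\le2$ the bound is attained at each set [4, Theorems 2 and 4]. The definition shows at once that, for $f\in\mathcal{MS}_0(S)$,

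$$f\le\min_iPl_i\quad\Rightarrow\quad f\le Pl_1\curlywedge\cdots\curlywedge Pl_n\le\min_iPl_i. \tag{1}$$

For conflict-free bba's the bound has the value 1 at $S$.

For $\mu\in\mathcal{MS}_0(S)$ with $\mu(S)>0$, put

$$\bar\mu=\frac{\mu}{\mu(S)},\qquad C(\mu)=\{x\in S:\mu(\{x\})>0\},\qquad \operatorname{err}(\mu)=\min_m\|Pl-\bar\mu\|,$$

where $\|\cdot\|$ is the maximum norm and $m$ ranges over the normal bba's on $2^S$.

An *approximation method* $\xi$ assigns a normal bba to every $\mu\in\mathcal{MS}_0(S)$, for every frame $S$. Cattaneo imposed three conditions.

- **(C1)** If $\mu\ne0$ is the plausibility function of a bba, then $\xi(\mu)$ has the plausibility function $\bar\mu$.
- **(C2)** $\xi(\mu\circ\tilde r)=\xi(\mu)^{\uparrow(R,r)}$ for every refinement $(R,r)$.
- **(C3)** If $\mu\neq0$, then the focal sets of $\xi(\mu)$ are contained in $C(\mu)$.

Under these conditions, $\xi(Pl_1\curlywedge\cdots\curlywedge Pl_n)$ is called a *$\curlywedge Pl$-rule*. By [4, Theorem 7], such a rule is commutative, quasi-associative, idempotent, absorbing and equivariant with respect to vacuous extensions. It also preserves certainty and generalizes Dempster's rule of conditioning. The proof of that theorem uses (C2) only for the equivariance.

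### 2.2. Imperfect copies

We compare results of combinations by the distance

$$D(m,m')=\|Pl-Pl'\|,$$

which for normal bba's is the largest difference between the degrees of belief in a proposition. We say that $m'$ is a *$\delta$-copy* of $m$ if

$$e^{-\delta}Pl\le Pl'\le e^{\delta}Pl.$$

This implies $D(m,m')\le\delta$. The next example explains why the stronger, relative notion is used for the sources.

**Example 1.** *Let $o\in S$, and let $m$ be uniform on the pairs $\{o,x\}$ with $x\neq o$. Obtain $m_x$ by moving the mass of $\{o,x\}$ to $\{o\}$. Then $D(m,m_x)=1/(N-1)$, but $m_x$ excludes $x$ with certainty, and all the $m_x$ together prove $o$. They carry new information and should not be treated as copies of $m$.*

Relative errors have no such effect. Suppose that each $m_i'$ is a $\delta$-copy of $m_i$, and let $\mu$ and $\mu'$ be the two bounds obtained with $\curlywedge$. Then $e^{-\delta}\mu\le\mu'\le e^\delta\mu$. So either both vanish, or

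$$C(\mu)=C(\mu')\quad\text{and}\quad\|\bar\mu-\bar\mu'\|\le2\delta, \tag{2}$$

whatever $n$ and $N$ are. Any further sensitivity of a $\curlywedge Pl$-rule is due to the return from $\bar\mu$ to a belief function.

### 2.3. A family of bba's that cannot be smoothed

Two binary strings are *neighbors* if they differ in exactly one position. The following theorem gives a slowly varying family of set functions that stays close to the plausibility functions, although no slowly varying family of plausibility functions stays close to it.

**Theorem 1.** *There are absolute constants $K>0$ and $\eta,\varepsilon_0\in(0,\frac12)$ with the following property, where*

$$\delta_N=\frac{(\ln N)^K}{N}.$$

*For every $a\in(0,1)$ there are $n\geq1$ and $c>0$ such that every sufficiently large frame carries normal bba's $m_\theta,m_{\theta,1},\ldots,m_{\theta,n}$, indexed by the binary strings $\theta$ of some length $k\ge 1$, that satisfy four conditions.*

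1. *Together they are conflict-free. For each $A\subseteq S$, their plausibilities of $A$ are either all equal or all at least $\eta$.*
2. *The function $\mu_\theta=\min_iPl_{\theta,i}$ satisfies $Pl_\theta\le\mu_\theta\le Pl_\theta+a$.*
3. *$D(m_{\theta,i},m_{\theta',i})\le\delta_N/\ln N$ for all $i$ and all neighbors $\theta,\theta'$.*
4. *If $m'_\theta$ are any bba's with $D(m'_\theta,m_\theta)\le\varepsilon_0$ for all $\theta$, then $D(m'_\theta,m'_{\theta'})\geq c$ for some neighbors $\theta,\theta'$.*

It is essential that $\varepsilon_0$ does not depend on $a$, and that $n$ and $c$ do not depend on $N$.

In the construction, each focal set records $\theta$ twice. One record is randomly shifted, so that a single bit of $\theta$ has little influence on any plausibility. The other is not shifted, but each of its bits is split into shares, so that it affects only plausibilities close to 1. Probabilistically checkable proofs force every approximating bba to keep the two records consistent. Such a bba must therefore retain most of the unshifted bits, and these leave a trace of fixed size in its plausibilities.

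Several ingredients come from elsewhere. Ullman and Vadhan [18] used probabilistically checkable proofs to make low-order statistics enforce the validity of records. The combination of such proofs with secret sharing is familiar from work on zero knowledge, for instance [12]. The final averaging argument is in the tradition of the obstructions to uniformly continuous retractions and extensions due to Lindenstrauss [15] and Naor [16]. Fleming and Yoshida [10] and Yoshida and Zhang [19] used proof checking and local testing to bound the sensitivity of approximation algorithms. There, sensitivity is a Hamming or transportation distance between outputs. Here we need a change in a single degree of belief, although each degree of belief separately has a stable approximation.

## 3. On the stability of combination rules

As in [4], a *combination rule* assigns a normal bba $\langle m_1,\ldots,m_n\rangle$ to every nonempty list of normal bba's on a common frame, with $\langle m\rangle=m$. It is *idempotent* if $\langle m,\ldots,m\rangle=m$. It is *absorbing* if, for $n\geq 2$, the bba $m_n$ can be dropped whenever $m_1$ is a specialization of it.

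We say that a rule *ignores repetitions* if its result depends only on the set $\{m_1,\ldots,m_n\}$. Every commutative, absorbing rule does so, including both rules of [4] with any approximation method.

### 3.1. Three requirements

The *sensitivity* of a rule on the frame $S$ is

$$\omega_S(\delta)=\sup D\big(\langle m_1,\ldots,m_n\rangle,\langle m_1',\ldots,m_n'\rangle\big),$$

where the supremum is over all $n$ and all pairs of lists such that each $m_i'$ is a $\delta$-copy of $m_i$. For a rule that ignores repetitions, $\omega_S(\delta)$ bounds the effect of adding $\delta$-copies of sources already present. Conversely, it is at most twice the largest such effect, as one sees by comparing both lists with their union.

In the following definitions, $a$ may depend on $\varepsilon$ but not on the frame or on $n$.

- A rule is *stable* if for every $\varepsilon>0$ there is an $a>0$ such that $\omega_S(a)\le\varepsilon$.
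- A rule is *robustly idempotent* if for every $\varepsilon>0$ there is an $a>0$ such that $D(\langle m_1,\ldots,m_n\rangle,m)\le\varepsilon$ whenever all the $m_i$ are $a$-copies of a normal bba $m$.
- A rule is *accurate* if for every $\varepsilon>0$ there is an $a>0$ with the following property. Whenever $\mu=Pl_1\curlywedge\cdots\curlywedge Pl_n\neq0$ and $\operatorname{err}(\mu)\le a$, the plausibility function of the result is within $\varepsilon$ of $\bar\mu$.

Stable, idempotent rules are robustly idempotent. By (2), so are accurate rules. Accuracy is a weak form of the aim pursued in [4]: it holds for best approximations in the maximum norm, and for approximations within any constant factor of the best.

**Example 2.** *Suppose that all sources are probability measures $p_i$, that is, their focal sets are singletons. Then the bound given by $\curlywedge$ is the measure with point masses $\min_ip_i(x)$. Normalizing it gives a rule that ignores repetitions and has sensitivity at most $2\delta$ within this class, by (2). Within the class of possibility measures, the same bound holds for the normalized minimum of the contour functions, since every resulting plausibility changes by a factor of at most $e^{2\delta}$. In both cases a fixed default can be returned under total conflict.*

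### 3.2. Common specializations

The usual way to obtain a cautious rule is to select a common specialization of the sources. No such selection is robustly idempotent.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that every sufficiently large frame carries a conflict-free pair $m,m'$ with the following properties. Both have $S$ as a focal set, $m'$ is an $e^{-cN}$-copy of $m$, and every common specialization $m_s$ of $m,m'$ satisfies $D(m_s,m)\geq1-\varepsilon$.*

Hence an idempotent rule that returns a common specialization on such pairs has $\omega_S(e^{-cN})\ge1-\varepsilon$. This covers the rules of [3, 8] on the frames where they are defined, however ties are broken, since their results are induced by joint distributions.

It also covers Denœux's rule [6], whose unnormalized result is a common specialization. Normalization plays no role here. The sets omitting the common point have weight 1 in both canonical decompositions, so all focal sets of the result contain that point.

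### 3.3. Upper approximations

The upper approximations of the plausibility bound requested at the end of [4] have the same defect.

**Theorem 3.** *Let $\xi$ satisfy (C1), and suppose that the plausibility function of $\xi(\mu)$ is always at least $\mu$. Then for every $\varepsilon\in(0,1)$ there is a $c>0$ such that the rule $\xi(Pl_1\curlywedge\cdots\curlywedge Pl_n)$ has $\omega_S(e^{-cN})\geq1-\varepsilon$ on all sufficiently large frames.*

## 4. On the impossibility of stability

### 4.1. Rules that ignore repetitions

Theorems 2 and 3 leave open whether a rule of some other kind could be stable. Our main result excludes this.

**Theorem 4.** *No combination rule that ignores repetitions is stable. More precisely, if a rule ignores repetitions and is robustly idempotent, then there is a $c>0$, depending on the rule, such that*

$$\omega_S(\delta_N)\geq c$$

*on all sufficiently large frames. Both statements remain true if only conflict-free lists are considered.*

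In particular, commutativity, absorption and stability are incompatible. By (2), it also follows that no approximation method satisfying (C1) is uniformly continuous on the normalized functions in $\mathcal{MS}_0(S)$ with a modulus independent of $S$.

The dependence of $c$ on the rule cannot be avoided, because a rule can reduce its sensitivity by discarding information.

**Example 3.** *Fix $\beta>0$. Given a list, let $\Delta$ be its diameter with respect to $D$, and let $\bar m$ be the average of its distinct members. Mix $\bar m$ with the vacuous bba, giving the latter the weight $\min\{1,\Delta/\beta\}$. This rule ignores repetitions and is robustly idempotent.*

*Passing to $\delta$-copies changes the weight by at most $2\delta/\beta$. Unless both results are vacuous, it changes $\bar m$ by at most $\beta+\delta$. Hence $\omega_S(\delta)\le\beta+\delta+2\delta/\beta$. The price is that the result is vacuous as soon as two sources differ by $\beta$.*

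### 4.2. Accurate rules

The lists in the proof of Theorem 4 may grow with the frame. For accurate rules this is unnecessary, and no assumption about repetitions is needed.

**Theorem 5.** *For every accurate rule there are $n\ge1$ and $c>0$ such that the following statements hold on all sufficiently large frames.*

1. *There is a list of $n$ bba's in which replacing one member by a $\delta_N$-copy changes the result by at least $c$.*
2. *There are two lists of simple bba's, of length depending on the frame, whose corresponding masses differ by factors of at most $e^{\delta_N}$ and whose results are at distance at least $c$.*

*All these lists are conflict-free.*

In the first statement, the result of Dempster's rule would change by at most $\delta_N$, since there is no conflict [13, Proposition 2]. The normalized bound would change by at most $2\delta_N$. The second statement shows that, for accurate rules, the phenomenon persists when the errors are small in every single mass.

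## 5. Two combination rules requiring only polynomial precision

Both rules have the form $\xi(Pl_1\curlywedge\cdots\curlywedge Pl_n)$. If $\mu=0$, then $\xi(\mu)$ is vacuous. Otherwise we work on the frame $C(\mu)$ with the restriction $\nu$ of $\bar\mu$, and regard the result as a bba on $2^S$. Let $\rho(\nu)$ be the least value of $\|Pl-\nu\|$ over the normal bba's on the frame of $\nu$.

### 5.1. The maximum entropy rule

Define $\varphi(\nu)$ as the normal bba that maximizes the Shannon entropy

$$H(m)=-\sum_Am(A)\ln m(A)\qquad\text{subject to}\qquad\|Pl-\nu\|\le2\rho(\nu). \tag{3}$$

The feasible set is nonempty, compact and convex, and $H$ is strictly concave, so the maximizer exists and is unique. Put $\xi_1(\mu)=\varphi(\nu)$. The slack given by the factor 2 allows the solution to follow a perturbation of $\nu$. The computation consists of one linear and one concave program, each with $O(2^N)$ variables and constraints, whatever the number of sources.

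**Theorem 6.** *The method $\xi_1$ satisfies (C1) and (C3), and for $\mu\ne0$ the plausibility function of $\xi_1(\mu)$ is within $4\operatorname{err}(\mu)$ of $\bar\mu$. The corresponding rule is accurate, has all the properties listed in Subsection 2.1 except possibly equivariance, and satisfies*

$$\omega_S(\delta)\le4(N\delta)^{1/3}.$$

Theorems 4 and 6 locate the threshold for robustly idempotent rules that ignore repetitions. As $N$ grows, the effect of errors $\delta=o(1/N)$ can be made to vanish, while that of errors $\delta\geq(\ln N)^K/N$ cannot. By Theorem 5, the same threshold holds for accurate rules.

### 5.2. An equivariant rule

Entropy maximization may separate points that the sources do not distinguish. To prevent this, we first merge points that are almost indistinguishable, using single-linkage clustering at a random level. Define

$$d(x,y)=\max_A\big|\nu(A\cup\{x\})-\nu(A\cup\{y\})\big|.$$

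For $s\geq0$, let $\mathcal P_s$ be the partition into the connected components of the graph that joins $x$ and $y$ when $d(x,y)\le s$. Let $\nu_s$ be the restriction of $\nu$ to unions of blocks, regarded as a set function on the frame $\mathcal P_s$. Write $\varphi(\nu_s)^\uparrow$ for the vacuous extension of $\varphi(\nu_s)$ to the frame of $\nu$.

If $\rho(\nu)=0$, put $\xi_2(\mu)=\varphi(\nu)$. Otherwise define $\tau$ and $\xi_2(\mu)$ by

$$\int_0^\tau|\mathcal P_s|\,ds=\rho(\nu),\qquad \xi_2(\mu)=\frac1{\rho(\nu)}\int_0^\tau|\mathcal P_s|\,\varphi(\nu_s)^\uparrow\,ds. \tag{4}$$

This is a mixture of at most $N$ bba's.

**Theorem 7.** *The method $\xi_2$ satisfies (C1), (C2) and (C3), and for $\mu\ne0$ the plausibility function of $\xi_2(\mu)$ is within $6\operatorname{err}(\mu)$ of $\bar\mu$. The corresponding rule is thus an accurate $\curlywedge Pl$-rule, and it satisfies*

$$\omega_S(\delta)\le4(N\delta)^{1/3}+8N\sqrt\delta.$$

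## 6. Conclusion

Insensitivity to repeated sources and uniform stability are compatible for probability measures, for possibility measures, and for the subadditive bounds produced by $\curlywedge$. They are incompatible for belief functions. This gives a reason to base inferences directly on the bound when possible, an option already mentioned in [4].

When a belief function is required, an accurate rule can tolerate relative errors of order $1/N$ and, up to logarithmic factors, no larger ones. Idempotent selections of a common specialization and upper approximations satisfying (C1) tolerate only exponentially small errors.

The lower bounds are asymptotic, and the constants $c$ obtained in Theorems 4 and 5 are very small. For accurate rules that are also equivariant, the threshold has been located only between $1/N^2$ and $(\ln N)^K/N$. It also remains open whether two sources suffice in Theorem 5.

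## A. Proofs of theorems

The proof of Theorem 1 uses Dinur's short assignment testers [9, Section 9], which build on [1] (see also [11]). The following form is obtained by repeating her test a constant number of times. Throughout, $\operatorname{dist}$ denotes relative Hamming distance, and $\kappa=10^{-3}$.

**Proofs of proximity.** *There are absolute integers $q,b\ge1$ with the following property. Let $\mathcal L$ be the nonempty set of strings accepted by a Boolean circuit of size $s\geq2$, counting the inputs. Then there is a randomized test that nonadaptively reads at most $q$ bits of a pair $(z,\pi)$, where $z$ is an input and $\pi$ has a fixed length of at most $bs(\log_2s)^b$, such that:*

- *every $z\in\mathcal L$ has a proof $\pi$ for which the test always accepts;*
- *if $\operatorname{dist}(z,\mathcal L)>\kappa$, then for every $\pi$ the test rejects with probability at least $\frac12$.*

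In particular, for all $z$ and $\pi$,

$$\operatorname{dist}(z,\mathcal L)\le\kappa+2\,P\{\text{the test rejects }(z,\pi)\}. \tag{5}$$

We also need an elementary estimate. If an event $E$ depends only on which of $w$ given sets are met by the random set, then its probabilities under $m$ and $m'$ satisfy

$$|P(E)-P'(E)|\le3^wD(m,m'). \tag{6}$$

Indeed, by inclusion-exclusion, the probability of a pattern in which $j$ of the sets are met is a signed sum of $2^j$ values of $1-Pl$. Summing over the patterns gives at most $\sum_j\binom wj2^j=3^w$ terms.

**Proof of Theorem 1.** Put

$$\eta=\frac\kappa{4q},\qquad\varepsilon_0=\frac\kappa{4\cdot3^q},\qquad K=b+3.$$

Given $a$, choose an integer $\ell\geq1$ with $(1-\eta)^\ell\le a$, and put

$$L=50\ell,\qquad n=\binom L\ell,\qquad c=\tfrac12\,3^{-L}.$$

*The shares.* We first find sets $W_0,W_1\subseteq\mathbb F_2^L$ at relative distance greater than $\frac14$, such that a uniform element of either set is uniformly distributed on any $\ell$ coordinates.

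Choose the columns of an $8\ell\times L$ binary matrix one at a time, each different from all sums of fewer than $\ell$ earlier columns. This is possible because the entropy bound for binomial sums gives $\sum_{j\le\ell}\binom Lj<2^{0.15L}<2^{8\ell}$. Any $\ell$ columns are then linearly independent, so the row space $W_0$ and its cosets have the required uniformity. At most $2^{0.16L}\,2^{0.82L}<2^L$ strings lie within relative distance $\frac14$ of $W_0$. Let $W_1$ be the coset of any other string.

*The two tests.* Let $G=\mathbb F_2^h$ and $k=2^h$, where $h\ge1$ will be chosen below. Define

$$\mathcal L_{\rm col}=\big\{(g,x,y)\in(\mathbb F_2^G)^3:\text{for some }i\in G,\ g_j=i\cdot j\text{ and }y_j=x_{i+j}\text{ for all }j\in G\big\},$$

$$\mathcal L_{\rm row}=\big\{(u,\ldots,u,y)\in\mathbb F_2^{L}\times\mathbb F_2^L:u\in\mathbb F_2,\ y\in W_u\big\}.$$

The first set has a circuit of size $O(k\log k)$. The circuit reads $i$ from the entries of $g$ at the unit vectors, checks the other entries, and shifts $x$ by $h$ layers of conditional swaps before comparing it with $y$. Its proofs therefore have length $O(k(\log k)^{b+1})$. The proof length for the second set depends only on $L$. Fix an always accepted proof for each member of the two sets.

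*The frame.* Divide $S$ into the following disjoint parts:

- a copy of $G$;
- for each $t\in\{1,\ldots,L\}$, a *column block*, with one point for each bit of two strings $(x_{jt})_{j\in G}$ and $(y_{jt})_{j\in G}$ and of a proof for $\mathcal L_{\rm col}$;
- for each $j\in G$, a *row block*, with one point for each bit of a proof for $\mathcal L_{\rm row}$;
- a nonempty remainder $S_0$.

The first three parts need at most $C_ak(\log_2k)^{b+1}$ points, where $C_a$ depends only on $a$. Take the largest power of two $k$ for which this number is less than $N$. Then $1/k=O((\ln N)^{b+1}/N)$ for fixed $a$, so for large $N$

$$\frac1{\eta k}\le\frac{\delta_N}{\ln N}. \tag{7}$$

*The bba's.* Let $\theta\in\{0,1\}^G$. Independently, choose $i$ uniformly in $G$ and each row $x_{j\cdot}$ uniformly in $W_{\theta_j}$. Put $y_{j\cdot}=x_{i+j,\cdot}$ and $g=(i\cdot j)_{j\in G}$. Write into the column block $t$ the columns $x_{\cdot t},y_{\cdot t}$ and the fixed proof for $(g,x_{\cdot t},y_{\cdot t})$. Write into the row block $j$ the fixed proof for $(\theta_{i+j},\ldots,\theta_{i+j},y_{j\cdot})$.

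Let $Z$ contain each point of each block with probability $\eta$, independently of one another and of everything else. Let $X_\theta$ consist of $S_0$, the point $i\in G$, the block points whose bit is 1, and the points of $Z$. Its distribution is $m_\theta$.

For each $\ell$-element set $T\subseteq\{1,\ldots,L\}$, let $X_{\theta,T}$ be the union of $X_\theta$ with all column blocks $t\notin T$. The distributions of these $n$ random sets are $m_{\theta,1},\ldots,m_{\theta,n}$.

*Condition 1.* All focal sets contain $S_0$. A set $A\subseteq G$ has plausibility $|A|/k$ under all the bba's. Every other set contains a point of $S_0$ or of a block, and so has plausibility at least $\eta$.

*Condition 2.* The inclusion $X_\theta\subseteq X_{\theta,T}$ gives $Pl_\theta\le\mu_\theta$. If $A$ meets at most $\ell$ column blocks, a set $T$ containing their indices shows that $\mu_\theta(A)=Pl_\theta(A)$. Otherwise $Z$ meets $A$ with probability at least $1-(1-\eta)^\ell$, so $Pl_\theta(A)\ge1-a$.

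*Condition 3.* Let $\theta,\theta'$ differ only at $j_0$, and fix $T$. Couple the two constructions by using the same $i$, the same $Z$, and the same rows $x_{j\cdot}$ for $j\ne j_0$. Choose the two versions of $x_{j_0\cdot}$ so that they agree on $T$. This is possible because both restrictions are uniform.

The column blocks with $t\in T$ then have the same contents, and so have all row blocks except the one with index $i+j_0$. Hence the events that $X_{\theta,T}$ and $X_{\theta',T}$ meet $A$ can differ only if $A$ meets that row block and misses $Z$. If $A$ meets $w$ row blocks, this has probability at most

$$\frac wk(1-\eta)^w\le\frac1{\eta k}.$$

Now apply (7).

*Condition 4.* Fix $\theta$, and let $X$ have the distribution $m'_\theta$. Read matrices $x,y$ and proofs from $X$ by setting a bit to 1 exactly when its point belongs to $X$. Further, set $g_j=1$ exactly when $X$ meets $\{i\in G:i\cdot j=1\}$, and set $u_j=1$ exactly when $X$ meets $\{i\in G:\theta_{i+j}=1\}$. Define

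$$\Delta_t=\operatorname{dist}\big((g,x_{\cdot t},y_{\cdot t}),\mathcal L_{\rm col}\big),\qquad\Delta'_j=\operatorname{dist}\big((u_j,\ldots,u_j,y_{j\cdot}),\mathcal L_{\rm row}\big).$$

Apply the appropriate test to one of these strings and the proof in its block. Under $m_\theta$, the test could reject only by reading a point of $Z$, which has probability at most $q\eta$. Every bit read records whether $X$ meets some set. So (6), applied for each value of the test's randomness, bounds the rejection probability under $m'_\theta$ by $q\eta+3^q\varepsilon_0=\kappa/2$. By (5),

$$\mathbb E\Delta_t\le2\kappa\quad\text{and}\quad\mathbb E\Delta_j'\le2\kappa. \tag{8}$$

Next, $X$ misses $G$ with probability at most $\varepsilon_0$. For $I\subseteq G$, it meets both $I$ and $G\setminus I$ with probability

$$Pl'_\theta(I)+Pl'_\theta(G\setminus I)-Pl'_\theta(G)\le3\varepsilon_0.$$

A uniformly random $I$ splits any set of two or more points of $G$ with probability at least $\frac12$. Therefore

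$$P\{|X\cap G|\ne1\}\le7\varepsilon_0\le\kappa. \tag{9}$$

Suppose that $X\cap G=\{i\}$, so that $g_j=i\cdot j$ and $u_j=\theta_{i+j}$. Consider a member of $\mathcal L_{\rm col}$ nearest to $(g,x_{\cdot t},y_{\cdot t})$. If its shift is $i$, then the fraction of $j$ with $y_{jt}\ne x_{i+j,t}$ is at most $3\Delta_t$. If its shift is different, then its first component differs from $g$ in half the positions, and $\Delta_t\geq\frac16$. In both cases the fraction is at most $6\Delta_t$.

Similarly, $\operatorname{dist}(y_{j\cdot},W_{\theta_{i+j}})\le2\Delta'_j$, because either a nearest member of $\mathcal L_{\rm row}$ has the bit $u_j$, or $\Delta_j'\geq\frac12$. The triangle inequality now gives

$$\frac1k\sum_{j\in G}\operatorname{dist}(x_{j\cdot},W_{\theta_j})\le\frac6L\sum_{t=1}^L\Delta_t+\frac2k\sum_{j\in G}\Delta'_j$$

whenever $|X\cap G|=1$. The left-hand side never exceeds 1, so by (8) and (9) its expectation is at most $17\kappa$.

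Let $v_j=1$ if $x_{j\cdot}$ is closer to $W_1$ than to $W_0$, and $v_j=0$ otherwise. If $v_j\ne\theta_j$, then $\operatorname{dist}(x_{j\cdot},W_{\theta_j})\geq\frac18$. Writing $P_\theta$ for probabilities under $m'_\theta$, we obtain for every $\theta$

$$\frac1k\sum_{j\in G}P_\theta\{v_j\neq\theta_j\}\le136\kappa<\frac14.$$

Average this over $\theta$ and, for each $j$, pair the strings that differ only at $j$. It follows that there are an index $j$ and neighbors $\theta,\theta'$, with $\theta_j=1$ and $\theta'_j=0$, such that $P_\theta\{v_j=0\}+P_{\theta'}\{v_j=1\}\le\frac12$. Equivalently,

$$P_\theta\{v_j=1\}-P_{\theta'}\{v_j=1\}\geq\tfrac12.$$

The event $\{v_j=1\}$ is defined without reference to $\theta$, and depends only on the membership of $L$ points. By (6), $D(m'_\theta,m'_{\theta'})\geq c$. □

**Proof of Theorem 2.** Fix $o\in S$, and put $U=S\setminus\{o\}$ and $u=N-1$. For $p\in(0,\frac12)$, let $m_0$ be the distribution of the random set that contains $o$ and contains each point of $U$ independently with probability $p$. Then $Pl_0(A)=1-(1-p)^{|A|}$ for $A\subseteq U$, and $Pl_0\geq p$ on all nonempty sets.

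Draw two independent samples of size $T=\lceil e^{p^4u/2}\rceil$ from $m_0$. We apply Hoeffding's inequality twice. The probability that some set of the first sample shares more than $2p^2u$ points of $U$ with some set of the second is at most $T^2e^{-2p^4u}$. The probability that one of the two empirical plausibility functions is farther than $T^{-1/3}$ from $Pl_0$ is at most $2^{N+2}e^{-2T^{1/3}}$. Both bounds tend to 0, so for large $N$ we can fix samples for which neither event occurs.

Append $S$ to each sample, and let $m,m'$ be the resulting empirical distributions. They are conflict-free and within $2T^{-1/3}$ of $m_0$. Thus $m'$ is an $e^{-cN}$-copy of $m$ for $c=p^4/7$ and large $N$.

Let $m_s$ be a common specialization. Except with probability at most $2/T$, its random set is contained in a set of each original sample. For large $N$, the mean of $Pl_s(\{x\})$ over $x\in U$ is therefore at most $3p^2$. Let $A$ consist of the $w=\lceil p^{-3/2}\rceil$ points of $U$ with the smallest such plausibilities. Then

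$$Pl(A)-Pl_s(A)\geq1-(1-p)^w-2T^{-1/3}-3p^2w.$$

This is at least $1-\varepsilon$ if $p$ is chosen small enough and $N$ is then large enough. □

**Proof of Theorem 3.** Use $U$, $u$ and $m_0$ from the preceding proof, with $p=\varepsilon/2$. For every nonempty $A\subseteq U$, take the simple bba with mass $(1-p)^{|A|}$ on $S\setminus A$. Its plausibility function is at least $Pl_0$, with equality at $A$ and at all sets containing $o$. By (1), the bound for this list is $Pl_0$, so the result is $m_0$.

Replace the sources with $|A|>pu$ by the vacuous bba. On nonempty sets their plausibilities were at least $1-(1-p)^{pu}$. Hence the replacements are $e^{-cN}$-copies for some $c>0$ and all large $N$.

We claim that the new bound equals 1 at every $A\subseteq U$ with $|A|>pu$. A partition of $A$ with one nonempty part contributes 1, because every source now gives $A$ plausibility 1. By subadditivity, any other partition contributes at least $Pl_0(B)+Pl_0(A\setminus B)$ for some nonempty proper subset $B$ of $A$. For large $N$ this is at least

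$$p+1-(1-p)^{pu/2}\ge1,$$

which proves the claim.

Since $\xi$ is an upper approximation, every focal set of the new result omits at most $pu$ points of $U$. Some point of $U$ therefore has plausibility at least $1-p$, whereas under $m_0$ it has plausibility $p$. □

**Proof of Theorem 4.** A rule that ignores repetitions is idempotent. If it were stable, it would be robustly idempotent. Since $\delta_N\to0$, the first statement thus follows from the second.

Let $a_0\in(0,1)$ correspond to $\varepsilon_0$ in the definition of robust idempotency. Apply Theorem 1 with $a=\eta a_0/3$, and put $\gamma=\delta_N/\ln N$. Let $\mathcal M$ be the convex hull of the bba's $m_\theta$. By Condition 1, $\mathcal M$ is conflict-free, and two of its members at distance $t$ are $(t/\eta)$-copies of each other. Define

$$\mathcal B_\theta=\{m\in\mathcal M:\|Pl-\mu_\theta\|\le2a\}.$$

This set is compact and contains $m_\theta$. Choose a finite set $\mathcal F_\theta\subseteq\mathcal B_\theta$ such that every member of $\mathcal B_\theta$ is within $\gamma$ of a member of $\mathcal F_\theta$. Let $m'_\theta$ be the combination of the members of $\mathcal F_\theta$.

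By Condition 2, these members are within $3a$ of $m_\theta$, so they are $a_0$-copies of it. Hence $D(m'_\theta,m_\theta)\le\varepsilon_0$. Condition 4 gives neighbors $\theta,\theta'$ with $D(m'_\theta,m'_{\theta'})\geq c$.

It remains to compare $\mathcal F_\theta$ with $\mathcal F_{\theta'}$. Condition 3 implies $\|\mu_\theta-\mu_{\theta'}\|\le\gamma$. For $m\in\mathcal B_\theta$, put

$$\tilde m=(1-\lambda)m+\lambda m_{\theta'},\qquad\lambda=\frac\gamma{a+\gamma}.$$

The plausibility function of $\tilde m$ is within $(1-\lambda)(2a+\gamma)+\lambda a=2a$ of $\mu_{\theta'}$, so $\tilde m\in\mathcal B_{\theta'}$. Moreover, $D(m,\tilde m)\le\lambda(3a+\gamma)\le3\gamma$. Thus every member of $\mathcal F_\theta$ is within $4\gamma$ of a member of $\mathcal F_{\theta'}$, and conversely by symmetry.

List all pairs in $\mathcal F_\theta\times\mathcal F_{\theta'}$ at distance at most $4\gamma$. Their first components enumerate $\mathcal F_\theta$ and their second components enumerate $\mathcal F_{\theta'}$, possibly with repetitions. Since the rule ignores repetitions, $\omega_S(4\gamma/\eta)\geq c$. Finally, $4\gamma/\eta\le\delta_N$ for large $N$. □

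**Proof of Theorem 5.** Let $a\le\min\{\eta,\varepsilon_0/2\}$ correspond to $\varepsilon_0/2$ in the definition of accuracy. Apply Theorem 1, and call its constants $n$ and $c_0$. Put $\gamma=\delta_N/\ln N$.

Suppose that for each $\theta$ we have a conflict-free list whose bound is within $a$ of $Pl_\theta$. The bound is already normalized, so accuracy places the result within $\varepsilon_0$ of $m_\theta$. By Condition 4, the results for some neighbors $\theta,\theta'$ differ by at least $c_0$. We use this observation twice.

For the first statement, take the lists $m_{\theta,1},\ldots,m_{\theta,n}$. By (1) and Condition 2, their bounds lie between $Pl_\theta$ and $Pl_\theta+a$. By Conditions 1 and 3, corresponding members of neighboring lists are $(\gamma/\eta)$-copies. Pass from one list to the other by replacing one member at a time. Some step changes the result by at least $c_0/n$.

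For the second statement, let $o$ be a point common to all focal sets in Theorem 1. For each nonempty $A\subseteq S\setminus\{o\}$, take the simple bba with mass

$$\alpha_\theta(A)=\max\{a,1-\mu_\theta(A)\}$$

on $S\setminus A$. Its plausibility is $\min\{1-a,\mu_\theta(A)\}$ on the nonempty subsets of $A$, and 1 on all other nonempty sets. It is therefore at least $(1-a)Pl_\theta$ everywhere, and at most $\mu_\theta(A)$ at $A$. Since $\mu_\theta=1$ on the sets containing $o$, (1) places the bound between $(1-a)Pl_\theta$ and $\mu_\theta$. Hence it is within $a$ of $Pl_\theta$.

By Condition 1, either $\alpha_\theta(A)$ does not depend on $\theta$, or both $\alpha_\theta(A)$ and $1-\alpha_\theta(A)$ are always at least $a$. Between neighbors these masses change by at most $\gamma$, and hence by factors of at most $e^{\gamma/a}$.

For large $N$ we have $\gamma/\eta\le\gamma/a\le\delta_N$, so both statements hold with $c=c_0/n$. □

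**Proof of Theorem 6.** Condition (C3) holds by construction. In the situation of (C1) we have $\rho(\nu)=0$, so the only feasible bba in (3) is the required one.

Write $C=C(\mu)$. Monotonicity and subadditivity give $\bar\mu(A)=\bar\mu(A\cap C)$. Take a bba attaining $\operatorname{err}(\mu)$. Its focal sets disjoint from $C$ have total mass at most $\operatorname{err}(\mu)$. Replace them by $C$, and intersect the other focal sets with $C$. This shows that

$$\rho(\nu)\le2\operatorname{err}(\mu). \tag{10}$$

The error bound and accuracy follow from (3) and (10). The properties of the rule listed in Subsection 2.1 follow from (C1) and (C3).

We now show that, on a frame with at most $N$ elements and for $\gamma>0$,

$$\|\nu-\nu'\|\le\gamma\quad\Rightarrow\quad D(\varphi(\nu),\varphi(\nu'))\le(32N\gamma)^{1/3}. \tag{11}$$

Put $m=\varphi(\nu)$ and $m'=\varphi(\nu')$. By symmetry, assume $H(m)\le H(m')$. Let $m^*$ attain $\rho=\rho(\nu)$, and put

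$$t=\rho+3\gamma,\qquad\lambda=3\gamma/t,\qquad\tilde m=(1-\lambda)m'+\lambda m^*.$$

Since $\rho(\nu')\le\rho+\gamma$, we have $\|Pl'-\nu\|\le2\rho+3\gamma$. This gives $D(m,m')\le4t$. It also shows that $\tilde m$ is feasible in (3), because $(1-\lambda)(2\rho+3\gamma)+\lambda\rho=2\rho$.

By concavity and $0\le H\le N\ln2$,

$$H(m)-H(\tilde m)\le H(m)-(1-\lambda)H(m')\le\lambda N\ln2.$$

Because $m$ maximizes entropy on a convex set containing $\tilde m$, the Kullback-Leibler divergence of $\tilde m$ from $m$ is at most $H(m)-H(\tilde m)$ [5]. The distance $D$ is at most the total variation distance, so Pinsker's inequality gives

$$D(m,m')\le\sqrt{\tfrac12\lambda N\ln2}+\lambda\le1.6\sqrt{\lambda N}.$$

Combining the two bounds, $D(m,m')^3\le4t\cdot2.56\,\lambda N\le32N\gamma$, which proves (11).

By (2), the sensitivity bound is (11) with $\gamma=2\delta$. □

**Proof of Theorem 7.** Conditions (C1) and (C3) hold as before.

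*Condition (C2).* The case $\mu=0$ is clear. Otherwise a refinement of $S$ induces a refinement of $C(\mu)$, and replaces $\nu$ by $\nu\circ\tilde r$. The value of $\rho$ is unchanged: vacuous extension preserves the error of an approximating bba, while mapping the focal sets of a bba on the refined frame by $\tilde r$ cannot increase its error. This settles the case $\rho=0$.

The distance $d$ between two refined points equals the distance between the points they replace. In particular, it is 0 within each $r(x)$. Hence, for all $s\geq0$, the blocks of $\mathcal P_s$ on the two frames correspond bijectively, and the functions $\nu_s$ agree under this correspondence. The maximizer in (3) is unique, so $\varphi$ commutes with renaming points. Now (4) gives (C2).

*The error.* Suppose $\rho=\rho(\nu)>0$, and fix a minimum spanning tree for $d$. Its edges of length at most $s$ form a forest whose components are the blocks of $\mathcal P_s$. For $s\le\tau$, the total length of this forest is

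$$\int_0^s\big(|\mathcal P_u|-|\mathcal P_s|\big)\,du\le\rho.$$

Let $A^s$ be the union of the blocks that meet $A$. It is reached from $A$ by adding points one at a time along distinct forest edges. Each addition increases $\nu$ by at most the length of the edge used, so $0\le\nu(A^s)-\nu(A)\le\rho$.

Coarsening a best approximation of $\nu$ shows that $\rho(\nu_s)\le\rho$. The plausibility of $A$ under $\varphi(\nu_s)^\uparrow$ is thus within $2\rho$ of $\nu(A^s)$, and within $3\rho$ of $\nu(A)$. The same bound holds for the mixture (4), and it is trivial when $\rho=0$. By (10), the error is at most $6\operatorname{err}(\mu)$.

*The sensitivity.* Let $\nu,\nu'$ be defined on the same frame with $\|\nu-\nu'\|\le\gamma$, and let $\Delta$ be the distance between the two results. Primes mark the quantities belonging to $\nu'$. We have $|\rho-\rho'|\le\gamma$ and $|d-d'|\le2\gamma$. The error bound gives

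$$\Delta\le3\rho+3\rho'+\gamma\le6(\rho+\gamma). \tag{12}$$

If $\rho$ or $\rho'$ is 0, then $\Delta\le\min\{1,4\gamma\}\le2\sqrt\gamma$. Otherwise assume, by symmetry, that $\tau\le\tau'$.

Let $E$ be the set of levels within $2\gamma$ of the length of an edge of the minimum spanning tree for $d$. Its Lebesgue measure is at most $4N\gamma$. For $s\notin E$, the graphs $\{d\le s-2\gamma\}$ and $\{d\le s+2\gamma\}$ have the same components. The graph $\{d'\le s\}$ lies between them, so $\mathcal P_s=\mathcal P'_s$.

On $[0,\tau]\setminus E$, both mixing densities in (4) are therefore at least $|\mathcal P_s|/(\rho+\gamma)$. This common part has mass at least

$$\frac{\rho-4N^2\gamma}{\rho+\gamma}\geq1-\frac{5N^2\gamma}{\rho+\gamma}.$$

On the common part, (11) applies to $\nu_s$ and $\nu'_s$. Bounding the distance on the remaining part by 1, we obtain

$$\Delta\le(32N\gamma)^{1/3}+\frac{5N^2\gamma}{\rho+\gamma}.$$

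The smaller of the last term and the right-hand side of (12) is at most their geometric mean. Hence, in all cases,

$$\Delta\le(32N\gamma)^{1/3}+N\sqrt{30\gamma}.$$

By (2), taking $\gamma=2\delta$ completes the proof. □
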